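# DISTRIBUTED ADAPTIVE HUBER MATRIX REGRESSION AT THE OPTIMAL COMMUNICATION COST

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of a $p\times q$ regression matrix of rank $r$ from $N$ observations stored on many machines, when the noise has only a finite $(1+\delta)$-th moment. The existing distributed Huber estimator transmits $pq$ real numbers per machine in every round and requires more than $r^2(p+q)^2$ observations on each machine. We construct a polynomial-time estimator that attains the sharper rate $\{r(p+q)/N\}^{\delta/(1+\delta)}$ with no condition on the local sample size. Under mild conditions, each machine sends a total of order $r(p+q)\log\{e(p+q)/r\}$ bits. For $p\asymp q$ and sufficiently many machines, we prove that no protocol attains this rate with a budget of smaller order, however many rounds it uses. In particular, the logarithmic factor is necessary.

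**Key words and phrases:** Communication complexity, heavy tails, Huber loss, low-rank matrix regression, minimax lower bound.

## 1. Introduction

In regression with matrix covariates, a rank constraint reduces the number of parameters from $pq$ to about $k=r(p+q)$. With light-tailed noise, nuclear norm penalization attains the corresponding rate $\sqrt{k/N}$ (Negahban and Wainwright, 2011; Candès and Plan, 2011).

Heavy tails call for a robust method, such as the shrinkage of Fan, Wang and Zhu (2021) or the adaptive Huber loss of Sun, Zhou and Fan (2020). The latter requires only a moment of order $1+\delta$. It was extended to matrices by Kang, Hsieh and Lee (2024) and Wang et al. (2025), and to tensors by Song et al. (2026).

For distributed data, a common approach is the surrogate loss of Jordan, Lee and Yang (2019), which Luo, Sun and Zhou (2022) combined with the Huber loss. The matrix version is Theorem 3 of Wang et al. (2025), together with its iterated form, their Corollary 2. It gives the Frobenius error
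$$
\sqrt r\,\{(p+q)\log N/N\}^{\delta/(1+\delta)}
$$
when every machine holds $n\ge Cr^2(p+q)^2\log^2n$ observations and transmits a full gradient in each round. Both the local sample and the message therefore have size at least $pq$, even at rank one.

In this paper, we strengthen that theorem and determine how much communication the problem requires. Theorem 1 lowers the error to $(k/N)^{\delta/(1+\delta)}$, removes the condition on $n$, and reduces the transmission to order $k\log\{e(p+q)/r\}$ bits per machine over the whole run. It also covers smaller budgets. Theorem 2 gives a matching lower bound for arbitrary interactive protocols. An unstructured Gaussian mean can be estimated at the central rate with a constant number of bits per parameter and machine (Garg, Ma and Nguyen, 2014), whereas a low-rank matrix cannot. To our knowledge, a sharp bit threshold for low-rank regression has not been published even for Gaussian noise.

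Section 2 presents the estimator, its error bound and a comparison with earlier work. Section 3 gives the lower bound, and Section 4 discusses limitations. All proofs are in the Supplementary Material that follows.

**Notations.** Put
$$
d=p+q,\qquad k=rd,\qquad L=\log(ed/r),\qquad \alpha=\delta/(1+\delta).
$$
The operator, Frobenius and nuclear norms are $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Let $\mathcal U_s$ be the set of matrices with rank at most $s$ and unit Frobenius norm. Then $\|A\|_{(s)}=\sup_{U\in\mathcal U_s}\langle A,U\rangle$ is the Euclidean norm of the $s$ largest singular values of $A$. For $A\in\mathbb R^{p\times q}$, let $\mathcal D(A)=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$, so that $\|A\|_{(s)}\le\|\mathcal D(A)\|_{(s)}\le\sqrt2\|A\|_{(s)}$. The adjoint $\mathcal D^*$ multiplies the rank by at most 2 and the Frobenius norm by at most $\sqrt2$. A standard Gaussian matrix has independent $N(0,1)$ entries. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $\delta$ and on $c_0,c_l,c_u$ below.

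## 2. Adaptive Huber Matrix Regression under a Bit Budget

### 2.1. Model setting

Each of $m$ machines holds $n$ independent observations $(Y_{ij},X_{ij})$ from
$$
Y=\langle X,\Theta_0\rangle+\varepsilon,\qquad X,\Theta_0\in\mathbb R^{p\times q},
$$
and $N=mn$. With $\psi_\tau(u)=\operatorname{sign}(u)\min(|u|,\tau)$, the negative gradient of the Huber loss on machine $j$ is
$$
G_j=\frac1n\sum_{i=1}^n\psi_\tau(Y_{ij}-\langle X_{ij},\Theta\rangle)X_{ij}.\tag{2.1}
$$

We use the blackboard model of communication (Braverman et al., 2016). Machines write bits on a public board, and may use shared and private randomness. The board and the shared randomness determine who writes next, when the protocol ends, and its output. In a *$b$-bit protocol*, every machine writes at most $b$ bits in total. The number of rounds is unrestricted.

### 2.2. Algorithm

A useful descent step needs only a constant fraction of the leading part of the gradient. We find it by a quantized subspace iteration. For $\|M\|_F\le\beta$, define
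$$
\mathcal Q_\beta(M)=\frac{\beta\sqrt{\pi/2}}{b'}\sum_{i=1}^{b'}\operatorname{sign}\Big\{\langle g_i,M\rangle+(\beta^2-\|M\|_F^2)^{1/2}g_i'\Big\}g_i .
$$
Here the $g_i$ are shared standard Gaussian matrices and the $g_i'$ are standard normal variables, all drawn afresh at each call. Transmitting $\mathcal Q_\beta(M)$ takes $b'$ bits. The constants $C_1,C_2,C_3$ and $J_0$ below are fixed in the proofs.

**Algorithm 1. One compressed Huber step.**

*Require:* an iterate $\Theta$, a rank bound $s$, a radius $\rho$, a confidence parameter $z'\ge1$, and a group of $m'$ machines.

1. Set $l=\min(d,16\lceil C_2s\rceil)$, $t'=\lceil C_3(L+z')\rceil$, $b'=\lfloor b/(2t')\rfloor$ and
$$
x'=\frac{k+z'}{m'n}\max\Big(1,\frac{kz'}{b'}\Big),\qquad \tau=(v+\rho)(x')^{-1/(1+\delta)},
$$
where $v$ is the noise scale in (A4) below.
2. Machine $j$ computes $A_j=\mathcal D(G_j)$ and writes the least integer $u\ge0$ for which $\beta_j:=2^u\rho\ge\|A_j\|_{(l)}$. If this takes more than $b/2$ bits, the protocol stops with output zero.
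3. Put $\nu^2=\sum_j\beta_j^2/(m'^2b')$. Let $U_0$ be an orthonormal basis for the columns of a shared $d\times l$ standard Gaussian matrix.
4. For $t=0,\dots,t'-1$, draw a shared standard Gaussian matrix $Z_t$ and form
$$
B_t=\frac1{m'}\sum_j\mathcal Q_{\beta_j}(A_jU_t)+\nu Z_t .
$$
Let $U_{t+1}$ be an orthonormal basis for the columns of $B_t$.
5. For the $t$ maximizing $\|B_t\|_F$, return $\Theta^+=\Theta+\mathcal D^*(B_tU_t^\top)/(4c_u)$.

For a confidence parameter $z\ge1$ and an initial error bound $R$, define
$$
b_z=(k+z)z(L+z),\quad m_b=m\min\Big(1,\frac b{b_z}\Big),\quad x=\frac{k+z}{nm_b},\quad H=\Big\lceil\log_2\Big(2+\frac R{vx^\alpha}\Big)\Big\rceil .
$$
The quantity $m_b$ acts as the effective number of machines.

**Algorithm 2. The distributed estimator $\widetilde\Theta$.**

*Require:* an initial matrix $\widehat\Theta$.

1. Let $\Theta$ be a best rank-$r$ approximation of $\widehat\Theta$. Put $J=J_0H$ and $R_h=2^hC_1vx^\alpha$.
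2. For $h=H,\dots,1$:
   - Set $s=2r$ and $\rho=(c_u/c_l)^{1/2}R_h$.
   - For $i=hJ_0,\dots,(h-1)J_0+1$, update $\Theta$ by Algorithm 1, using $z_i=z+\log(10i^2)$ and $m_i=\lceil m/\{8\min(i^2,J)\}\rceil$ previously unused machines. After each update, replace $s$ by $s+2l$.
   - Replace $\Theta$ by a best rank-$r$ approximation.
3. Return $\widetilde\Theta=\Theta$.

### 2.3. Theoretical properties

We work under the following conditions.

(A1) $\operatorname{rank}(\Theta_0)\le r\le\min(p,q)$.

(A2) $\mathbb P(|\langle X,A\rangle|\ge t)\le2\exp(-t^2/c_0^2)$ whenever $\|A\|_F=1$ and $t>0$.

(A3) The operator $\Sigma A=\mathbb E(\langle X,A\rangle X)$ has its eigenvalues in $[c_l,c_u]$, with $c_l>0$.

(A4) $\mathbb E(\varepsilon X)=0$ and $\|\mathbb E(|\varepsilon|^{1+\delta}\mid X)\|_{L_2}\le v^{1+\delta}$ for some $\delta\in(0,1]$.

(A5) The machines share a matrix $\widehat\Theta$, fixed or independent of the data, with $\|\widehat\Theta-\Theta_0\|_F\le R$.

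Conditions (A1)–(A3) are those of Wang et al. (2025). Condition (A4) is weaker than theirs, which requires $\mathbb E(\varepsilon\mid X)=0$ and an almost surely bounded conditional moment. In (A5) the initial matrix need not be consistent. One may take $\widehat\Theta=0$, and $R$ enters only through the logarithm $H$.

**Theorem 1.** *Suppose that (A1)–(A5) hold, $z\ge1$, and, for a sufficiently large $C$,*
$$
m_b\ge CH^2,\qquad nm_b\ge CH^2(k+z),\qquad b\ge C\{L+z+\log(H\log m)\}.\tag{2.2}
$$
*Then Algorithm 2 is a polynomial-time $b$-bit protocol with at most $CH(L+z+\log H)$ rounds. Its output has rank at most $r$, and with probability at least $1-e^{-z}$,*
$$
\|\widetilde\Theta-\Theta_0\|_F\le Cv\Big\{\frac{k+z}N\max\Big(1,\frac{b_z}b\Big)\Big\}^{\delta/(1+\delta)} .
$$
*The nuclear norm error is at most $\sqrt{2r}$ times this bound.*

The theorem allows $n=1$. At fixed confidence, $b_z\asymp kL$, and this budget yields the rate $v(k/N)^\alpha$. This is the form of the optimal rate for a $k$-dimensional mean under the same moment (Cherapanamjeri et al., 2022).

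**Remark 1.** The case of few machines reduces to Theorem 1. If $m<CH^2$, split each machine into $u=\lceil CH^2/m\rceil$ virtual machines with $\lfloor n/u\rfloor$ observations each. When $N$ is a sufficiently large multiple of $H^2(k+z)$, this gives the error $Cv\{(k+z)/N\}^\alpha$ with $u$ times the budget.

### 2.4. Comparison with existing works

Table 1 compares Theorem 1 with Wang et al. (2025). For their confidence level, take $z\asymp\log n$ and $b\ge b_z$. Our error bound is then smaller by a factor of order at least $r^{1/2-\alpha}$, and it has no logarithmic factor when $k\gtrsim\log n$.

**Table 1.** Comparison at fixed confidence. Logarithmic factors in $n$ and $N$ are omitted from the first row.

| | Frobenius error | Local sample size | Sent by each machine | Rounds |
|---|---|---|---|---|
| Wang et al. (2025) | $\sqrt r\,(d/N)^\alpha$ | $n\gtrsim r^2d^2$ | $pq$ reals per round | $O(H)$ |
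| Theorem 1 | $(rd/N)^\alpha$ | $n\ge1$ | $O(rdL+\log(H\log m))$ bits in total | $O(H(L+\log H))$ |

The robust reduced-rank method of Hu, Gu and Deng (2026), designed for contaminated multivariate responses, also transmits $pq$ numbers per round. Acharya et al. (2019) obtain sublinear communication for norm-bounded models, with guarantees on excess risk.

Several ingredients of our algorithm have precedents. Zheng, Bellet and Gallinari (2018) and Vogels, Karimireddy and Jaggi (2019) compress gradients by power iterations. Noisy subspace iteration was analyzed by Hardt and Price (2014) and Balcan et al. (2016). Approximate projection of the gradient followed by truncation appears in Hegde, Indyk and Schmidt (2016). The quantizer rests on the Gaussian sign identity used by Plan and Vershynin (2013). Our analysis shows that a constant number of bits per coordinate in each round suffices, with no eigengap and with heavy-tailed local gradients.

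## 3. Lower Bound for Distributed Estimation

### 3.1. The communication threshold

Let $\mathcal P$ be the set of distributions satisfying (A1)–(A4) with $c_0=c_u=2$, $c_l=1$ and $\|\Theta_0\|_F\le v$. Condition (A5) then holds with $\widehat\Theta=0$ and $R=v$. In this subsection $p\asymp q$, and constants may depend on the bounds for $p/q$.

**Theorem 2.** *Let $d\ge Cr$ and $b\ge1$, and put*
$$
L_*=\log\Big\{e+\min\Big(\frac dr,\frac m{r^2}\Big)\Big\},\qquad \phi=\max\Big\{1,\frac kb,\frac{kL_*}{\max(b,k)}\Big\}.
$$
*If $N\ge2\phi k$, the output $\widetilde\Theta$ of every $b$-bit protocol satisfies*
$$
\sup_{\mathcal P}\ \mathbb P\Big\{\|\widetilde\Theta-\Theta_0\|_F\ge cv\Big(\frac{\phi k}N\Big)^{\delta/(1+\delta)}\Big\}\ge\frac12 .
$$
*For $\delta=1$, this remains true when $X$ is Gaussian and $\varepsilon$ is Gaussian and independent of $X$.*

Let $\mathfrak R(b)$ be the infimum of the Frobenius errors that a $b$-bit protocol can guarantee with probability $3/5$, uniformly over $\mathcal P$.

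**Corollary 1.** *Fix $\gamma>0$. Suppose that $d\ge Cr$, $N\ge CkL$, $k\ge C\log\log N$ and $m\ge\max\{r^2(d/r)^\gamma,\ CL\log^2N\}$. Then, for all $b\ge k$,*
$$
\mathfrak R(b)\asymp v\Big[\frac{rd}N\max\Big\{1,\frac{rd\log(ed/r)}b\Big\}\Big]^{\delta/(1+\delta)},
$$
*with constants that may depend on $\gamma$. In particular, as $d/r\to\infty$, the central rate is attainable if and only if $b\gtrsim rd\log(d/r)$.*

### 3.2. The origin of the logarithmic factor

Theorem 2 follows from a result on a Gaussian location model. Let $V\in\mathbb R^{d\times r}$ be standard Gaussian, with row blocks $V_1\in\mathbb R^{p\times r}$ and $V_2\in\mathbb R^{q\times r}$. Machine $j$ observes
$$
Z_j=\kappa_j\theta+W_j,\qquad \theta=aV_1V_2^\top,\tag{3.1}
$$
where the $W_j$ are independent standard Gaussian matrices. The numbers $a>0$ and $\kappa_j\ge0$ are fixed, and not all $\kappa_j$ vanish. Put
$$
S=a^2d\sum_j\kappa_j^2,\quad w_j=\frac{\kappa_j^2}{\sum_i\kappa_i^2},\quad \omega=\sum_jw_j^2,\quad Q=\min\Big(\frac dr,\frac1{r^2\omega}\Big).
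$$

**Proposition 1.** *For every $\eta>0$ there is $c_\eta>0$ with the following property. Suppose that $r\le c_\eta d$ and that either*

*(i) $S\min(b,k)\le c_\eta k$, or*

*(ii) $b\ge k$ and $Sb\le c_\eta k\log(e+Q)$.*

*Then every orthogonal projector $P$ of rank at most $r$ produced by a $b$-bit protocol satisfies $\mathbb E\|PV\|_F^2\le\eta k$.*

Part (i) is a Fisher information argument in the manner of Barnes, Han and Özgür (2020). For part (ii), we cut the transcript into short epochs and show that each adds only a constant, on average, to a log-determinant potential. Recovering the subspace requires the potential to reach order $r\log Q$.

The determinant potential is inspired by Simchowitz, El Alaoui and Recht (2018), who proved an $r\log d$ lower bound for matrix-vector queries. Kacham and Woodruff (2023) bounded the number of rounds needed with general linear measurements. Our messages may be arbitrary functions of the data, so the noise is no longer Gaussian given the past. We handle this by revealing noisy side observations, in the spirit of Montanari (2008), and integrating by parts under the posterior.

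## 4. Discussions

We have shown that robust low-rank regression reaches the central rate without a local sample size condition, and we have identified the required number of bits in the regime of Corollary 1.

The protocol uses more rounds than the surrogate loss method. As is usual in the blackboard model, only the bits written by the machines are counted. An implementation with a coordinator would also broadcast $O(k)$ real numbers per round. The tuning uses $r,v,\delta,R$ and the design constants, and our constants grow quickly with $c_u/c_l$ and $1/\delta$.

For $\delta<1$, the hard distributions in Theorem 2 satisfy (A4) but not the stronger noise condition of Wang et al. (2025). For $\delta=1$ they satisfy both. We have not determined the sharp threshold for very unequal $p$ and $q$, or for small $m$.

## Supplementary Material

### S1. Preliminary results

We use the following published facts.

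**(F1)** In $\mathbb R^{p\times q}$, the set $\mathcal U_l$ has a $1/4$-net of size at most $e^{Cld}$ (Candès and Plan, 2011). A difference of two elements splits into two orthogonal matrices of rank at most $l$. Hence the supremum of any seminorm over $\mathcal U_l$ is at most twice its maximum over the net.

**(F2)** Let $\zeta_i$ be independent vectors in a finite-dimensional normed space, with $\sum_i\mathbb E\|\zeta_i\|^j\le j!\,B^2M^{j-2}/2$ for all $j\ge2$. With probability at least $1-e^{-u}$, we have $\|\sum_i\zeta_i\|\le\mathbb E\|\sum_i\zeta_i\|+C(B\sqrt u+Mu)$ (Pinelis and Sakhanenko, 1986).

**(F3)** Let $Z$ be $s\times l$ standard Gaussian with $s\le l$. Its singular values lie within $\sqrt s+u$ of $\sqrt l$ with probability at least $1-2e^{-u^2/2}$ (Vershynin, 2012). If $l\ge2s$, then $\mathbb P\{\sigma_{\min}(Z)\le u\sqrt l\}\le(2eu)^{l/2}$. In any dimensions, $\mathbb E\|B_1ZB_2\|_{op}\le\|B_1\|_{op}\|B_2\|_F+\|B_1\|_F\|B_2\|_{op}$. For the last two bounds, see Halko, Martinsson and Tropp (2011).

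**(F4)** Let $\mu,\mu'$ be laws on a Euclidean space with finite second moments, and let $\mathsf N$ be the standard Gaussian law. Let $\Xi=\sqrt sW+W'$ with independent $W\sim\mu$ and $W'\sim\mathsf N$. Write $\mathbb E_\mu(W\mid\Xi)$ for the posterior mean under the prior $\mu$. Then (Verdú, 2010)
$$
\int_0^1\mathbb E\|\mathbb E_\mu(W\mid\Xi)-\mathbb E_{\mu'}(W\mid\Xi)\|^2\,ds=2\,\mathrm{KL}(\mu*\mathsf N\,\|\,\mu'*\mathsf N)\le2\,\mathrm{KL}(\mu\,\|\,\mu').
$$

The first lemma controls local gradients for every $n\ge1$.

**Lemma 1.** *Let $X$ satisfy (A2), and let $\|\mathbb E(\xi^2\mid X)\|_{L_2}\le\sigma^2$. Let $\bar G$ be the average of $n$ independent copies of $\xi X-\mathbb E(\xi X)$.*

*(i) If $|\xi|\le\tau$, then with probability at least $1-e^{-u}$,*
$$
\|\bar G\|_{(l)}\le C\sigma\sqrt{(ld+u)/n}+C\tau(ld+u)/n .
$$

*(ii) $\mathbb E\|\bar G\|_{(l)}^2\le C\sigma^2ld/n$.*

*(iii) If $|\xi|\le\tau$ and $1\le u\le m'n\sigma^2/\tau^2$, then independent copies $\bar G_1,\dots,\bar G_{m'}$ satisfy $\sum_j\|\bar G_j\|_{(l)}^2\le Cum'\sigma^2ld/n$ with probability at least $1-e^{-u}$.*

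*Proof.* (i) For $U\in\mathcal U_l$ and $j\ge2$, the Cauchy–Schwarz inequality gives $\mathbb E|\xi\langle X,U\rangle|^j\le\tau^{j-2}\sigma^2(C\sqrt j)^j$. Apply Bernstein's inequality and (F1).

(ii) By (A2) and (F1), the $L_j$ norm of $\|X\|_{(l)}$ is at most $C\sqrt{ldj}$. Put $\tau_0^2=\sigma^2n/(ld)$ and $I_i=1\{|\xi_i|>\tau_0\}$. Integrating (i) proves the claim for the truncated variables $\xi_i(1-I_i)$.

For the remainder, let $\Omega=\sup_{U\in\mathcal U_l}\sum_iI_i\langle X_i,U\rangle^2$. For a large $C$,
$$
\mathbb E\big(I_ie^{\langle X_i,U\rangle^2/C}\big)\le\tau_0^{-2}\,\mathbb E\big\{\mathbb E(\xi^2\mid X)e^{\langle X,U\rangle^2/C}\big\}\le2ld/n .
$$
Thus $\mathbb E\exp(\sum_iI_i\langle X_i,U\rangle^2/C)\le e^{2ld}$, and (F1) gives $\mathbb E\Omega\le Cld$. Let $\Omega_{-i}$ be the same supremum with observation $i$ omitted. Then
$$
\Big\|\sum_iI_i\xi_iX_i\Big\|_{(l)}^2\le\Omega\sum_i\xi_i^2\le\sum_i\xi_i^2\big(\Omega_{-i}+\|X_i\|_{(l)}^2\big).
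$$
Since $\xi_i$ is independent of $\Omega_{-i}$, the expectation is at most $Cn\sigma^2ld$. Centering costs at most a factor of four.

(iii) Apply (F2) to $(\bar G_1,\dots,\bar G_{m'})$, a sum of $m'n$ independent vectors, in the norm $(\sum_j\|\cdot\|_{(l)}^2)^{1/2}$. Part (ii) bounds its expected norm. Since $\mathbb E\|\xi X\|_{(l)}^j\le\sigma^2\tau^{j-2}(C\sqrt{ldj})^j$, we may take $B^2=Cm'\sigma^2ld/n$ and $M=C\tau\sqrt{ld}/n$. The restriction on $u$ gives $Mu\le CB\sqrt u$. ∎

Now condition on the data in Algorithm 1, and put $A=\sum_jA_j/m'$ and $F_t=B_t-AU_t$. The argument $\zeta$ of each sign in $\mathcal Q_\beta(M)$ is $N(0,\beta^2)$, and $\mathbb E(g_i\mid\zeta)=M\zeta/\beta^2$. The quantizer is therefore unbiased. Multiplying by a sign does not change $|\langle g_i,U\rangle|$. So, given the past, $\langle F_t,U\rangle$ is centered with sub-Gaussian norm at most $C\nu\|U\|_F$.

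Nets of spheres now give the following bounds, with absolute constants, for any fixed $W$ having at most $l$ orthonormal columns:
$$
\big\|\|F_t\|_{op}\big\|_{L_6}\le C\nu\sqrt d,\qquad \big\|\|W^\top F_t\|_{op}\big\|_{L_6}\le C\nu\sqrt l,\qquad \mathbb P\big(\|F_t\|_F>C\nu\sqrt{ld+u}\big)\le e^{-u}.\tag{S1}
$$

**Lemma 2.** *There are absolute constants $K\ge1$ and $C$ such that the following holds. Suppose that $l=16s_1<d$, that at most $s_1$ eigenvalues $\lambda_i$ of $A$ exceed $\lambda_0$ in modulus, and that $\nu\sqrt d\le\lambda_0$. Then, with probability at least $1-C2^{-t'}d/l$,*
$$
\max_{t<t'}\|AU_t\|_F^2\ge\frac14\sum_{i:\,|\lambda_i|>K\lambda_0}\lambda_i^2 .
$$

*Proof.* Assume that the sum is nonempty. Let $\Lambda$ be the diagonal matrix of the $s'\le s_1$ eigenvalues exceeding $\lambda_0$ in modulus, and let $W$ hold the corresponding eigenvectors. Define
$$
S_t=W^\top U_tU_t^\top W,\qquad h_t=\max\{(S_t^{-1})_{ii}:|\lambda_i|>K\lambda_0\}.
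$$
If $Z$ is the Gaussian matrix defining $U_0$, then $h_0\le\|Z\|_{op}^2/\sigma_{\min}^2(W^\top Z)$. Hence $\mathbb Eh_0\le Cd/l$ by (F3).

Put $E=W^\top B_t=\Lambda W^\top U_t+W^\top F_t$ and $\mu=\lambda_0+\|F_t\|_{op}$. Since $B_t^\top B_t\preceq E^\top E+\mu^2I$, we have $S_{t+1}\succeq E(E^\top E+\mu^2I)^{-1}E^\top$. Equivalently,
$$
S_{t+1}^{-1}\preceq I+\mu^2(EE^\top)^{-1}.
$$
With $\chi=1+\|W^\top F_t\|_{op}/\sigma_{\min}(E)$, the triangle inequality gives $\|U_t^\top W\Lambda u\|\le\chi\|E^\top u\|$ for all $u$. Thus $\Lambda S_t\Lambda\preceq\chi^2EE^\top$, and
$$
h_{t+1}\le1+\mu^2\chi^2h_t/(K\lambda_0)^2 .
$$

Condition on the past and the quantized messages. Then $E$ is a fixed matrix plus $\nu W^\top Z_t$. Restrict $E$ to an $(l-s')$-dimensional subspace of the kernel of the fixed matrix. Since $l-s'\ge15s_1$, (F3) gives $\|1/\sigma_{\min}(E)\|_{L_6}\le C/(\nu\sqrt l)$. In particular, all the inverses above exist almost surely.

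By (S1) and Hölder's inequality, $\mathbb E(\mu^2\chi^2\mid\text{past})\le C\lambda_0^2$. For a large $K$ we obtain $\mathbb E(h_{t+1}\mid\text{past})\le1+h_t/4$, which is at most $h_t/2$ when $h_t>4$. Consequently,
$$
\mathbb E\big(h_t1\{h_0,\dots,h_t>4\}\big)\le C2^{-t}d/l .
$$
With the stated probability, some $t<t'$ has $h_t\le4$. For this $t$, use $(S_t)_{ii}\ge1/(S_t^{-1})_{ii}$ and $\|AU_t\|_F^2\ge\sum_i\Lambda_{ii}^2(S_t)_{ii}$. ∎

### S2. Proof of Theorem 1

Let $f(\Theta)=\langle\Theta-\Theta_0,\Sigma(\Theta-\Theta_0)\rangle$, and set
$$
\vartheta=\frac{c_l^2}{64c_u^2},\qquad \eta=\min\Big(1,\frac{c_l\sqrt\vartheta}{10}\Big),\qquad C_2=\frac{2(c_u+1)^2K^2}{\eta^2}.
$$
Choose $J_0$ with $(1-\vartheta)^{J_0}c_u\le c_l/32$. Choose $C_3$ so that the failure probability in Lemma 2 is at most $e^{-z'}$, which is possible because $l\ge r$. Each phase has $J_0$ steps, so $s,l\le Cr$ throughout Algorithm 2.

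**Lemma 3.** *Let $\Theta$ be fixed, and let $\Delta=\Theta_0-\Theta$ satisfy $\operatorname{rank}(\Delta)\le s\le Cr$ and $\|\Delta\|_F\le\rho$. Suppose that $m\ge3$, $b\ge C(L+z'+\log\log m)$ and, for a sufficiently small $c_*$,*
$$
(v+\rho)(x')^\alpha\le c_*\rho,\qquad k+z'\le c_*m'b'.\tag{S2}
$$
*Then, with probability at least $1-4e^{-z'}$, Algorithm 1 does not stop in step 2, and*
$$
f(\Theta^+)\le(1-\vartheta)f(\Theta)+3\eta^2\rho^2/c_u .
$$

*Proof.* The residual $\varepsilon'=\varepsilon+\langle X,\Delta\rangle$ satisfies $\mathbb E(\varepsilon'X)=\Sigma\Delta$ and
$$
\|\mathbb E(|\varepsilon'|^{1+\delta}\mid X)\|_{L_2}\le C(v+\rho)^{1+\delta}=Cx'\tau^{1+\delta}.
$$
For $\xi=\psi_\tau(\varepsilon')$ we have $\xi^2\le\tau^{1-\delta}|\varepsilon'|^{1+\delta}$ and $|\xi-\varepsilon'|\le\tau^{-\delta}|\varepsilon'|^{1+\delta}$. So Lemma 1 applies with $\sigma^2=Cx'\tau^2$, and $\|\mathbb E(\xi X)-\Sigma\Delta\|_F\le Cx'\tau$. Note that $x'\tau=(v+\rho)(x')^\alpha\le c_*\rho$.

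Put $G=\sum_jG_j/m'$. Since $x'\ge(k+z')/(m'n)$, parts (i) and (iii) of Lemma 1 give, with probability at least $1-2e^{-z'}$,
$$
\|G-\Sigma\Delta\|_{(2l)}\le Cx'\tau\le\eta\rho,\qquad \sum_j\beta_j^2\le Cm'\rho^2+Cz'm'x'\tau^2k/n .\tag{S3}
$$
As $k/n\le m'x'$, each $\beta_j^2$ is at most $Cz'm^2\rho^2$. Its exponent therefore fits in $b/2$ bits. The definition of $x'$ and (S2) also give
$$
(k+z')\nu^2\le C\rho^2\frac{k+z'}{m'b'}+C(x'\tau)^2\le Cc_*\rho^2 .\tag{S4}
$$
By (S1) and $\log t'\le C(k+z')$, we have $\max_t\|F_t\|_F\le\eta\rho$ outside a further event of probability $e^{-z'}$.

Put $s_1=\lceil C_2s\rceil$ and $\lambda_0=\eta\rho/(K\sqrt s)$, and suppose first that $l<d$. By (S3), $\|A\|_{(s_1)}\le\sqrt2(c_u+1)\rho\le\sqrt{s_1}\lambda_0$. By (S4), $\nu\sqrt d\le\lambda_0$. Lemma 2 therefore gives
$$
\max_t\|AU_t\|_F\ge(\|A\|_{(s)}-\eta\rho)/2
$$
except with probability $e^{-z'}$. If $l=d$, this inequality is immediate. Testing $G$ against $\Delta$ shows that $\|A\|_{(s)}\ge c_l\|\Delta\|_F-\eta\rho$. The selected pair $(B,U)$ thus satisfies $\|B\|_F\ge c_l\|\Delta\|_F/2-2\eta\rho$, and so
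$$
\|B\|_F^2\ge c_l^2\|\Delta\|_F^2/8-4\eta^2\rho^2 .
$$

The direction $D=\mathcal D^*(BU^\top)$ has rank at most $2l$ and norm at most $\sqrt2\|B\|_F$. Moreover, $\langle G,D\rangle=\langle AU,B\rangle$. Hence
$$
\langle\Sigma\Delta,D\rangle\ge\|B\|_F^2-3\eta\rho\|B\|_F\ge\tfrac12\|B\|_F^2-\tfrac92\eta^2\rho^2 .
$$
Expanding the quadratic $f$ gives
$$
f(\Theta^+)\le f(\Theta)-\frac{\|B\|_F^2}{8c_u}+\frac{9\eta^2\rho^2}{4c_u}\le(1-\vartheta)f(\Theta)+\frac{11\eta^2\rho^2}{4c_u}.\qquad ∎
$$

*Proof of Theorem 1.* There are enough machines, since $\sum_im_i\le J+3m/8\le m$. Each is used in at most one step and writes at most $b/2+t'b'\le b$ bits.

Consider step $i$ of phase $h$, with parameters $x_i'$ and $b_i'$. The last condition in (2.2) gives the required lower bound on $b$. We also have $z_i\le Cz\log(2i)$ and $b_i'\ge cb/\{(L+z)\log(2i)\}$. Therefore
$$
x_i'\le C\min(i^2,J)\log^3(2i)\,x\le C\min(h^3,H^2)\,x,\qquad \frac{k+z_i}{m_ib_i'}\le\frac{CH^2}{m_b}.
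$$
By (2.2), $(x_i')^\alpha\le c_*/2$ and the second part of (S2) holds. Since $\rho\ge2^hC_1vx^\alpha$, a large $C_1$ gives $v(x_i')^\alpha\le c_*\rho/2$. So the first part of (S2) holds too.

Every step uses fresh data, so Lemma 3 applies conditionally on the earlier steps. Suppose that phase $h$ starts with error at most $R_h$, so that $f\le c_uR_h^2$. Each successful step gives
$$
f(\Theta^+)\le(1-\vartheta)f(\Theta)+\vartheta c_lR_h^2/32 .
$$
This preserves $f\le c_uR_h^2$, and hence $\|\Delta\|_F\le\rho$. After $J_0$ steps, $f\le c_lR_h^2/16$ and the error is at most $R_h/4$. Truncation to rank $r$ at most doubles the error, so the next phase starts with error at most $R_{h-1}$.

The first phase starts with error at most $2R\le R_H$. The final error is thus at most $C_1vx^\alpha$, and the total failure probability is at most $\sum_i4e^{-z_i}\le e^{-z}$. The nuclear norm bound follows from $\operatorname{rank}(\widetilde\Theta-\Theta_0)\le2r$. Each step takes $t'+1$ rounds and uses only standard matrix operations. ∎

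### S3. Proof of Proposition 1

Notation in this section is local, and constants $C$ are absolute. We condition on the shared randomness.

**Step 1: epochs and side observations.** Give weight $w_j$ to each bit written by machine $j$. The transcript has total weight at most $b$. Fix an integer $T\ge1$. Let $\Pi_0$ be empty, and let $\Pi_t$ be the longest prefix of weight at most $tb/T$. The next writer is determined by the board, so $\Pi_t$ is the transcript of a stopped protocol. Each epoch has weight at most $b/T+1$. Multiplying the conditional probabilities of successive bits gives
$$
\mathbb P(\Pi_t=\pi\mid V,Z_1,\dots,Z_m)=\prod_jf_{j,\pi}(Z_j),\qquad 0\le f_{j,\pi}\le1.\tag{S5}
$$

For the analysis only, draw independent uniform variables $s_j\in[0,1]$ and standard Gaussian matrices $W_j'$. Put
$$
\Xi_j=\sqrt{s_j}\,W_j+W_j',\qquad \widetilde W_j=(1+s_j)W_j-\sqrt{s_j}\,\Xi_j,\qquad \mathcal G=(s_j,\Xi_j)_{j\le m}.
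$$
Given $(V,\mathcal G)$, the entries of $\widetilde W_j$ are independent $N(0,1+s_j)$, and $\kappa_j\widetilde W_j$ is the score of $Z_j$ with respect to $\theta$. Define
$$
\mathcal F_t=\sigma(\mathcal G,\Pi_t),\quad \mathcal H_t=\sigma(\mathcal G,\Pi_t,V),\quad M_{jt}=\mathbb E(\widetilde W_j\mid\mathcal H_t),\quad \bar M_{jt}=\mathbb E(\widetilde W_j\mid\mathcal F_t).
$$
By (S5), the triples $(W_j,s_j,\Xi_j)$ are independent given $(V,\Pi_t)$. In particular, $M_{jt}$ depends only on $(V,\Pi_t,s_j,\Xi_j)$, and the $\widetilde W_j$ are independent given $\mathcal H_t$.

Let $A_t$ be the vertical stack of the matrices $\sqrt{Sw_j/d}\,\mathcal D(M_{jt})V$, and let $\Gamma_t$ be their sum. Let $B_t$ be the vertical stack of $\sqrt{Sw_j/d}\,\mathcal D(\bar M_{jt})$, and put $\bar A_t=B_tV$. Then $A_t$ is an $\mathcal H_t$-martingale with $A_0=0$, and $B_t$ is $\mathcal F_t$-measurable.

Differentiating the Gaussian likelihood gives $\Gamma_t=\nabla_V\log\mathbb P(\Pi_t\mid V,\mathcal G)$. Integration by parts under the posterior of $V$ then yields
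$$
\mathbb E(\langle V,F\rangle\mid\mathcal F_t)=\mathbb E(\langle\Gamma_t,F\rangle+\operatorname{div}F\mid\mathcal F_t).\tag{S6}
$$
This holds for every smooth field $F(V)$ with $\mathcal F_t$-measurable coefficients that grows at most polynomially, together with its first derivatives.

**Step 2: three estimates.** We claim that, for every $t$,
$$
\mathbb E(\|M_{jt}\|_F^4\mid V)\le Cb^2,\tag{S7}
$$
$$
\sum_jw_j\,\mathbb E\|M_{jt}-\bar M_{jt}\|_F^2\le8\omega Sk,\tag{S8}
$$
$$
\mathbb E\|\Gamma_t\|_F^2=\mathbb E\|A_t\|_F^2,\qquad \mathbb E\|\Gamma_t^\top\Gamma_t-A_t^\top A_t\|_{op}\le CS\sqrt k .\tag{S9}
$$

For (S7), let $g_j(\pi)=\mathbb E\{f_{j,\pi}(Z_j)\mid V,\mathcal G\}$. Conditioning on $\Pi_t$ multiplies the Gaussian law of $\widetilde W_j$ by a density that is at most $1/g_j(\Pi_t)$. Jensen's inequality gives $e^{\langle U,M_{jt}\rangle}\le e^{\|U\|_F^2}/g_j(\Pi_t)$ for all $U$. Taking $U=M_{jt}/2$, we get
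$$
\mathbb E\big(e^{\|M_{jt}\|_F^2/4}\mid V,\mathcal G\big)\le\sum_\pi\prod_{i\ne j}g_i(\pi)\le2^b .
$$
The last inequality follows by considering the protocol in which machine $j$ writes fair coin flips. This proves (S7).

For (S8), let $\mathcal G_{-j}$ omit machine $j$. Apply (F4) to the laws of $W_j$ given $(V,\mathcal G_{-j},\Pi_t)$ and given $(\mathcal G_{-j},\Pi_t)$. Since $(1+s_j)^2\le4$,
$$
\mathbb E\|M_{jt}-\bar M_{jt}\|_F^2\le8\,I(V;W_j+W_j'\mid\mathcal G_{-j},\Pi_t)\le8\,I(\mathsf A;\mathsf B\mid\Pi_t),
$$
where $I$ is mutual information, $\mathsf A=(Z_j,W_j+W_j')$ and $\mathsf B=(V,Z_{-j},\mathcal G_{-j})$. If a bit $o$ is generated from $\mathsf A$ and the past, then
$$
I(\mathsf A;\mathsf B\mid\text{past})=I(\mathsf A,o;\mathsf B\mid\text{past})\ge I(\mathsf A;\mathsf B\mid\text{past},o).
$$
The same holds with $\mathsf A$ and $\mathsf B$ exchanged. Hence $I(\mathsf A;\mathsf B\mid\Pi_t)\le I(\mathsf A;\mathsf B)=I(Z_j;V\mid W_j+W_j')$. This is the information in a Gaussian channel with noise variance $1/2$, so it is at most $\kappa_j^2\mathbb E\|\theta\|_F^2\le w_jSk$. This proves (S8).

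For (S9), conditional independence gives $\Gamma_t^\top\Gamma_t-A_t^\top A_t=\mathbb E(\mathcal C\mid\mathcal H_t)$, where
$$
\mathcal C=\frac Sd\sum_{i\ne j}\sqrt{w_iw_j}\,V^\top\mathcal D(\widetilde W_i)\mathcal D(\widetilde W_j)V .
$$
The identity in (S9) follows from $\mathbb E\mathcal C=0$. The sum over $i\ne j$ is four times the average, over subsets $\mathcal I$ of the machines, of the sum over $i\in\mathcal I$ and $j\notin\mathcal I$. Each such sum equals
$$
V_1^\top\Omega\Omega'^\top V_1+V_2^\top\Omega^\top\Omega'V_2 .
$$
Here, given the $s_j$, the matrices $\Omega$ and $\Omega'$ are independent, and each has i.i.d. centered Gaussian entries of variance at most 2. Apply the last bound in (F3) to $\Omega$, conditionally on $V$ and $\Omega'$. The expected operator norm is at most $C\sqrt r\,d^{3/2}$, which proves (S9).

**Step 3: case (i).** Take $T=1$ and $F=PV$ in (S6). Since $\operatorname{div}F\le r^2$,
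$$
\mathbb E\|PV\|_F^2\le2r^2+\mathbb E\|\Gamma_T\|_F^2=2r^2+\mathbb E\|A_T\|_F^2 .
$$
The last term is at most $CSb$ by (S7). It is also at most $CSk$, by Jensen's inequality with $M_{jT}$ replaced by $\widetilde W_j$. This proves case (i).

For case (ii), we choose a small $\vartheta\le1/2$ depending on $\eta$, then a large $Q_0$, and finally a small $c_\eta\le10^{-4}\vartheta$. If $Q\le Q_0$, the bound just proved suffices. Otherwise, set
$$
T=\lceil\vartheta r\log Q\rceil\le2\vartheta r\log Q,\qquad \lambda=dQ^{-1/4}.
$$
The hypotheses and the definition of $Q$ give
$$
S\le\log Q,\qquad \frac{Sb}{dT}\le\frac1{5000},\qquad \frac bT\ge\frac d{\log d},\qquad \omega\le\frac1{r^2Q},\qquad \frac rd\le\frac1Q .\tag{S10}
$$

**Step 4: a good event.** Put $h_t=\|B_t-B_{t-1}\|_F^2$ and $\epsilon_t=\|A_t-\bar A_t\|_F^2/\lambda$. Let $\mathcal E$ be the event that $h_t\le1/12$ and $\epsilon_t\le1$ for all $t$. We show that
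$$
\mathbb P(\mathcal E^c)\le Q^{-1/2}.\tag{S11}
$$

First,
$$
\lambda\epsilon_t\le\frac{2S}d\|V\|_{op}^2\sum_jw_j\|M_{jt}-\bar M_{jt}\|_F^2 .
$$
On $\{\|V\|_{op}\le4\sqrt d\}$ we use (S8). The complement has probability at most $2e^{-2d}$, and by Hölder's inequality it contributes at most $CSd^2e^{-d/2}\le CS$ to the expectation. Thus
$$
\sum_t\mathbb E\epsilon_t\le CT(\omega S^2k+S)/\lambda\le C(\log Q)^3Q^{-3/4}.\tag{S12}
$$

Next let $D_{jt}=M_{jt}-M_{j,t-1}$, and let $\mu_{jt}$ be the law of $W_j$ given $(V,\Pi_t)$. For a bit $o$, let $w(o)$ be its weight and $p_o$ the probability of its realized value given $V$ and the preceding bits. A bit written by machine $j$ multiplies the conditional law of $W_j$ by a density at most $1/p_o$. Other bits leave that law unchanged. By (F4),
$$
\sum_jw_j\mathbb E(\|D_{jt}\|_F^2\mid V,\Pi_t)\le8\sum_jw_j\mathrm{KL}(\mu_{jt}\|\mu_{j,t-1})\le8J_t,
$$
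where $J_t=\sum_{o\text{ in epoch }t}w(o)\log(1/p_o)$.

The conditional mean of $1/p_o$ is at most 2, so that of $p_o^{-w(o)/2}$ is at most $2^{w(o)/2}$. The product of the factors $(2p_o)^{-w(o)/2}$ is therefore a supermartingale. An epoch has weight at most $2b/T$, so $\mathbb Ee^{J_t/2}\le2^{b/T}$ and
$$
\mathbb P(J_t>4b/T)\le e^{-b/T}.
$$

Given $(V,\Pi_t)$, the $D_{jt}$ are independent across $j$. Burkholder's inequality for Hilbert-valued martingales and (S7) give
$$
\sum_t\mathbb E\|D_{jt}\|_F^4\le\mathbb E\Big(\sum_t\|D_{jt}\|_F^2\Big)^2\le C\,\mathbb E\|M_{jT}\|_F^4\le Cb^2 .
$$
By Chebyshev's inequality, $\sum_jw_j\|D_{jt}\|_F^2\le8J_t+b/T$ for all $t$, except with probability $C\omega T^2$. By (S8), Markov's inequality and $b\ge k$, we also have $\sum_jw_j\|M_{jt}-\bar M_{jt}\|_F^2\le b/T$ for all $t$, except with probability $C\omega ST^2$.

Outside these exceptional events,
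$$
h_t=\frac{2S}d\sum_jw_j\|\bar M_{jt}-\bar M_{j,t-1}\|_F^2\le\frac{2S}d\cdot3(33+1+1)\frac bT\le\frac1{12}.
$$
By (S10), their total probability is at most $d^2e^{-d/\log d}+C(\log Q)^3/Q$. Together with (S12) and $d\ge Q>Q_0$, this proves (S11).

**Step 5: a weighted bound on the overlap.** Put $K_u=(\lambda I+\bar A_u^\top\bar A_u)^{-1}$. We claim that, for $u\le t$ and every $\mathcal F_t$-measurable unit vector $x\in\mathbb R^d$,
$$
\mathbb E(x^\top VK_uV^\top x\mid\mathcal F_t)\le6\,\mathbb E\big\{\|(\bar A_t-\bar A_u)K_u^{1/2}\|_F^2\mid\mathcal F_t\big\}+\zeta_{tu},\tag{S13}
$$
where $\zeta_{tu}\ge0$ does not depend on $x$ and $\mathbb E\zeta_{tu}\le C$.

Write $K=K_u$ and $y=x^\top VKV^\top x$. Apply (S6) to $F=xx^\top VK$, for which
$$
\langle V,F\rangle=y,\qquad |\langle\Gamma_t,F\rangle|\le\|\Gamma_tK^{1/2}\|_{op}\sqrt y .
$$
Let $g=V^\top B_u^\top B_ux$, and let $\mathbf e_i$ be the coordinate vectors of $\mathbb R^r$. The derivative of $K$ in the direction $x\mathbf e_i^\top$ is $-K(\mathbf e_ig^\top+g\mathbf e_i^\top)K$. Summing over $i$ gives
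$$
\operatorname{div}F=\operatorname{tr}K-(\operatorname{tr}K)\,g^\top KV^\top x-g^\top K^2V^\top x .
$$
Since $\|K^{1/2}g\|\le\|B_u\|_{op}$ and $K\preceq I/\lambda$, we have $\operatorname{div}F\le r/\lambda+(2r/\lambda)\|B_u\|_{op}\sqrt y$. Young's inequality now yields
$$
\mathbb E(y\mid\mathcal F_t)\le\frac{2r}\lambda+\frac{8r^2}{\lambda^2}\|B_u\|_{op}^2+2\,\mathbb E\big(\|\Gamma_tK^{1/2}\|_{op}^2\mid\mathcal F_t\big).
$$
Because $\|\bar A_uK^{1/2}\|_{op}\le1$,
$$
\|\Gamma_tK^{1/2}\|_{op}^2\le3\big\{1+\|(\bar A_t-\bar A_u)K^{1/2}\|_F^2+\epsilon_t\big\}+\|\Gamma_t^\top\Gamma_t-A_t^\top A_t\|_{op}/\lambda .
$$
By (S9), the last term has mean at most $CSQ^{-1/4}\le C$. By (S12), $\mathbb E\epsilon_t\le C$. Finally, $r/\lambda\le Q^{-3/4}$ and $\mathbb E\|B_u\|_{op}^2\le(S/d)\sum_jw_j\mathbb E\|\widetilde W_j\|_{op}^2\le CS$. This proves (S13).

Now put $\bar y_t=\|(B_t-B_{t-1})VK_{t-1}^{1/2}\|_F^2$. Apply (S13) with $u=t-1$ to the normalized nonzero rows of $B_t-B_{t-1}$. Summing with the squared row norms as weights gives
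$$
\mathbb E(\bar y_t\mid\mathcal F_t)\le h_t\big\{6\,\mathbb E(\bar y_t\mid\mathcal F_t)+\zeta_{t,t-1}\big\}.
$$
The left side is finite almost surely, and $h_t$ is $\mathcal F_t$-measurable. Rearranging on $\{h_t\le1/12\}$ gives
$$
\mathbb E\big(\bar y_t1\{h_t\le1/12\}\big)\le C.\tag{S14}
$$

**Step 6: the potential.** Define
$$
\Psi=\log\det(I+A_T^\top A_T/\lambda),\qquad y_t=\|(A_t-A_{t-1})(\lambda I+A_{t-1}^\top A_{t-1})^{-1/2}\|_F^2 .
$$
By concavity, each increment of the log-determinant is at most its linearization in $A_t^\top A_t$. The cross terms have mean zero because $A_t$ is a martingale. Hence $\mathbb E\Psi\le\sum_t\mathbb Ey_t$.

On $\mathcal E$, we have
$$
\lambda I+\bar A_t^\top\bar A_t\preceq3(\lambda I+A_t^\top A_t)\quad\text{for all }t,\tag{S15}
$$
and therefore $y_t\le6\bar y_t+8$. By (S14), $\mathcal E$ contributes at most $CT$ to $\sum_t\mathbb Ey_t$. For its complement, Burkholder's inequality, (S7) and (S10) give
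$$
\Big\|\sum_ty_t\Big\|_{L_2}\le\frac C\lambda\big(\mathbb E\|A_T\|_F^4\big)^{1/2}\le\frac{CSb}\lambda\le CTQ^{1/4}.
$$
By (S11) and the Cauchy–Schwarz inequality, $\mathcal E^c$ also contributes at most $CT$. Thus $\mathbb E\Psi\le CT$.

Let $r_0$ be the number of eigenvalues of $\bar A_T^\top\bar A_T$ above $\lambda Q^{1/8}=dQ^{-1/8}$. On $\mathcal E$, (S15) gives $\Psi\ge r_0\log(Q^{1/8}/3)\ge r_0(\log Q)/16$. Splitting $\mathbb R^r$ into the span of these eigenvectors and its complement gives
$$
\|PV\|_F^2\le r_0\|V\|_{op}^2+2dQ^{-1/8}\operatorname{tr}(PVK_TV^\top).
$$
The trace has mean at most $Cr$, by (S13) with $u=t=T$ applied to an orthonormal basis of the range of $P$. Use this bound on $\mathcal E\cap\{\|V\|_{op}\le4\sqrt d\}$. On the complement, use $\|PV\|_F\le\|V\|_F$, which contributes at most $CkQ^{-1/4}$. Altogether,
$$
\mathbb E\|PV\|_F^2\le\frac{CdT}{\log Q}+CkQ^{-1/8}\le C(\vartheta+Q_0^{-1/8})k\le\eta k .\qquad ∎
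$$

### S4. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Put $\pi_0=\phi k/N\le1/2$ if $\delta<1$, and $\pi_0=1$ if $\delta=1$. Let $\xi$ be the product of independent Bernoulli$(\pi_0)$ and $N(0,1)$ variables, and let $W$ be standard Gaussian. With $\theta$ as in (3.1) and small constants $c_1,c_2$, set
$$
X=\xi\theta+W,\qquad Y=\ell\xi,\qquad a^2rpq=\frac{c_1\phi k}{N\pi_0},\qquad \ell=c_2v\pi_0^{-1/(1+\delta)} .
$$
Call $V$ *regular* if the singular values of $V_1/\sqrt p$ and $V_2/\sqrt q$ lie in $[1/2,2]$. By (F3) and $d\ge Cr$, this has probability at least $0.9$. For regular $V$, the norm $\|\theta\|_F$ is within a factor of four of $a\sqrt{rpq}$, and it is at most $1/2$.

We first check that a regular $V$ gives a distribution in $\mathcal P$. We have $\mathbb Ee^{\langle X,A\rangle}\le e^{5\|A\|_F^2/8}$ and $\Sigma A=A+\pi_0\langle\theta,A\rangle\theta$, so (A2) and (A3) hold. The equation $\mathbb E(\varepsilon X)=0$ holds with
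$$
\Theta_0=\frac{\ell\pi_0\theta}{1+\pi_0\|\theta\|_F^2}.
$$
This matrix has rank $r$, and $cv(\phi k/N)^\alpha\le\|\Theta_0\|_F\le v$.

If $\delta=1$, then $(X,Y)$ is jointly Gaussian. So $\varepsilon$ is Gaussian and independent of $X$, with variance at most $\ell^2\le v^2$.

If $\delta<1$, the density of $X$ relative to the standard Gaussian law is at least $1-\pi_0\ge1/2$. With independent standard normal variables $g$ and $g'$, Bayes' formula gives
$$
\mathbb E\big[\{\mathbb E(|\xi|^{1+\delta}\mid X)\}^2\big]\le2\pi_0^2\,\mathbb E\big(|gg'|^{1+\delta}e^{gg'\|\theta\|_F^2}\big)\le C\pi_0^2 .
$$
Hence $\|\mathbb E(|\varepsilon|^{1+\delta}\mid X)\|_{L_2}\le C\ell^{1+\delta}\pi_0+C(\ell\pi_0)^{1+\delta}\le v^{1+\delta}$ for small $c_2$. This verifies (A4).

Now draw $V$ at random, and condition on all the $\xi_{ij}$, which are independent of $V$. Put $\kappa_j^2=\sum_i\xi_{ij}^2$. If $\kappa_j>0$, the statistic $\sum_i\xi_{ij}X_{ij}/\kappa_j$ is sufficient and has the law (3.1). If $\kappa_j=0$, the data of machine $j$ do not depend on $\theta$. In both cases the data can be simulated from $Z_j$ with private randomness. The given protocol thus becomes a $b$-bit protocol for (3.1).

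The sum $\sum_j\kappa_j^2$ has mean $N\pi_0\ge k$ and variance at most $3N\pi_0$. Also $\mathbb E\sum_j\kappa_j^4\le3N\pi_0+(N\pi_0)^2/m$. With probability at least $0.9$, therefore,
$$
N\pi_0/2\le\sum_j\kappa_j^2\le2N\pi_0,\qquad \omega\le C(1/k+1/m).
$$
On this event, $S\le Cc_1\phi$ and $\log(e+Q)\ge cL_*$. Fix $\eta>0$ and take $c_1$ small. If $\phi=1$ or $\phi=k/b$, case (i) of Proposition 1 applies. Otherwise case (ii) applies with the budget $\max(b,k)$.

Let $P_1$ project onto $r$ leading left singular vectors of $\widetilde\Theta$, and extend it by zero to a projector $P$ on $\mathbb R^d$. Suppose that $\|\widetilde\Theta-\Theta_0\|_F\le\|\Theta_0\|_F/4$. Then $\|P_1\widetilde\Theta\|_F=\|\widetilde\Theta\|_{(r)}\ge3\|\Theta_0\|_F/4$, so $\|P_1\Theta_0\|_F\ge\|\Theta_0\|_F/2$. For regular $V$, this implies
$$
\|PV\|_F^2=\|P_1V_1\|_F^2\ge rp/256 .
$$
For $\eta\le p/(2560d)$, Proposition 1 and Markov's inequality bound the conditional probability of the last event by $0.1$.

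With probability at least $0.7$, then, $V$ is regular and the error exceeds $\|\Theta_0\|_F/4$. Some regular $V$ therefore gives failure probability at least $1/2$. ∎

*Proof of Corollary 1.* The bound $m\ge r^2(d/r)^\gamma$ gives $L_*\asymp L$, so the lower bound follows from Theorem 2.

For the upper bound, apply Theorem 1 with $z=1$, $\widehat\Theta=0$ and $R=v$. Here $kL\le b_1\le4kL$, so $m_b\ge m/(4L)$ and $x\le8kL/N$. Moreover, $H\le C\log(1/x)\le C\log N$. The first two conditions in (2.2) follow. The third follows from $b\ge k$, because $k\ge C\log\log N$ and $k/L$ is large when $d/r$ is large. Finally, $1-e^{-1}>3/5$.

The last assertion also covers $b<k$, because $\mathfrak R$ is nonincreasing. ∎
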